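# Hilbert-Space Liftings of Probability Measures with and without Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated proximal methods for Kullback–Leibler (KL) objectives represent measures by Brenier maps, which can be averaged and extrapolated in a Hilbert space. We ask whether this choice is forced. A *lifting* is a convex set of square-integrable random vectors that contains exactly one representative of each law, depending continuously on the law, and on which the negative entropy is convex. We prove that every lifting of $\mathcal P_2(\mathbb R^d)$ is a limit of Brenier liftings if and only if $d\ne2$. In the plane, we construct an infinite-dimensional family of other liftings by replacing the curl-free condition with $\partial_2X_1=e^h\,\partial_1X_2$. Existence, uniqueness, Hölder stability and convexity of the entropy all survive, although no transport cost selects these maps. For $d\ge3$, we determine all liftings, with no smoothness or symmetry assumption.

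## 1 Introduction

Sampling and variational inference seek a measure that minimizes one or several divergences $\mathrm{KL}(\cdot\|\pi_i)$. Momentum methods need a linear structure, which the Wasserstein space lacks. Nguyen (2026) obtains one by fixing a base vector $Y$ with a density and representing each measure by an element of the cone

$$\mathcal K_Y=\{\nabla\varphi(Y):\varphi\text{ convex}\}\cap\mathcal L^2. \tag{1}$$

This gives accelerated rates for multiobjective KL minimization. The proofs need little from (1): the cone is closed and convex, it represents every measure, and the entropy is convex on it. The price is a proximal step over convex potentials, for which that paper trains a neural network. One would therefore like to know what else could replace (1).

Two difficulties stand in the way. First, these properties mention no cost and no potential, so a rigidity theorem must recover both from the convex set alone. Second, a cone unrelated to optimal transport has no Kantorovich problem to supply existence and uniqueness. Our starting point is that convexity of the entropy forbids collisions. It thereby assigns a direction to each pair of sample points, and these directions behave like those of an affine geometry. As with Desargues' theorem, coordinates exist in dimension at least three and can fail to exist in the plane. **The paper makes three contributions.**

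**New liftings in the plane.** Each small smooth function $h$ on the unit square defines a twisted cone, and we prove that it is a lifting (Theorem 5.2). For $h\neq0$, it is not a limit of Brenier cones, and no cost has its elements as unique optimal maps. To our knowledge, no such lifting was known.

**Monotonicity from entropy.** In every dimension, all elements of a lifting are monotone with respect to one field of directions (Lemma 5.1).

**Rigidity in all other dimensions.** For $d\ge3$, every lifting is a stack of nested Brenier layers, possibly a continuum of them (Theorem 5.3). Thus the plane is the only space with liftings that are not limits of (1) (Corollary 5.4).

## 2 Related work

**Optimization over measures.** Ambrosio et al. (2005) proved convexity of the entropy along generalized geodesics, which are the segments of (1). Tanaka (2023), Tang et al. (2026) and Nguyen (2026) use lifted problems for acceleration. Nylöf et al. (2026) allow any closed convex set of maps on which the lifted regularizer is convex and lower semicontinuous. For the full Wasserstein space, their standard choice is again (1). These works give sufficient conditions, and we study the converse.

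**Transport maps and multivariate quantiles.** Brenier (1991) and McCann (1995) proved existence and uniqueness in (1), and Gigli (2011) identified the bases for which this holds. Ekeland et al. (2012) and Chernozhukov et al. (2017) use (1) to define multivariate comonotonicity and quantiles. The Knothe–Rosenblatt map (Carlier et al., 2010) and the Gauss transport of Bogachev and Kolesnikov (2009) are limits of Brenier maps. Our layered cones contain the latter, and we adapt its approximation by rescaled bases. In the plane we use the classical partial Legendre transform; Shen and Zheng (2010) reduced planar optimal transport to an equation for a joint distribution function in a similar way. For Hölder stability of Brenier maps, see Delalande and Mérigot (2023).

**Monotonicity and incidence geometry.** Our passage from directions to coordinates is a measurable version of a Desargues-type argument used by Gilboa and Schmeidler (2003). We also use the theorem of Saks and Yu (2005) on monotone maps with finite range. It fails on nonconvex domains (Ashlagi et al., 2010), so it cannot be applied directly to our base. The six-point test that separates twisted cones from Brenier cones is Thomsen's closure condition from web geometry (Blaschke and Bol, 1938).

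**Table 1.** The liftings in this paper.

| Cone | Dimension | Form of its elements | Limit of Brenier liftings |
|---|---|---|---|
| Brenier | any | $\nabla\varphi(Y)$ | yes |
| layered | any | $\nabla\varphi_R(Y)$, with nested ranges | yes |
| twisted | $2$ | monotone, $\partial_2X_1=e^h\partial_1X_2$ | only for $h=0$ |

## 3 Setting

**Notation.** Let $\mathcal P_2$ be the probability measures on $\mathbb R^d$ with finite second moment, and let $\mathcal W_1,\mathcal W_2$ be the Wasserstein distances. The negative entropy is $H(\mu)=\int\mu\log\mu$, or $+\infty$ if $\mu$ has no density. It is lower semicontinuous (lsc) for $\mathcal W_2$. We fix a standard Borel probability space $(\Omega,\mathbb P)$ and put $\mathcal L^2=\mathcal L^2(\mathbb P;\mathbb R^d)$ and $\tilde H(X)=H(\mathrm{Law}(X))$. For an event $E$, $\mathrm{Law}(X;E)$ is the measure $\mathbb P(E\cap\{X\in\cdot\})$. A random vector is *simple* if it takes finitely many values. Numerical superscripts denote evaluation at independent samples $\omega^i\sim\mathbb P$, so that $X^i=X(\omega^i)$ and $n^{ij}=n(\omega^i,\omega^j)$.

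A set of pairs $(y,x)$ is *cyclically monotone* if $\sum_i\langle y_i,x_i-x_{i+1}\rangle\ge0$ along every finite cycle in it. It is *monotone* if this holds for cycles of length two. The cyclically monotone sets are the subsets of subdifferentials of proper lsc convex functions (Rockafellar, 1970).

**Definition 3.1.** A set $\mathcal K\subset\mathcal L^2$ is a *lifting* if:

- **(A1)** $\mathcal K$ is convex.
- **(A2)** $X\mapsto\mathrm{Law}(X)$ is a homeomorphism from $\mathcal K$ onto $(\mathcal P_2,\mathcal W_2)$. We write $Z_\mu$ for the representative of $\mu$.
- **(A3)** $\tilde H$ is convex on $\mathcal K$.

Condition (A2) asks for continuity as well as unique representation, and it implies that $\mathcal K$ is closed. A lifting is a cone. Indeed, $0\in\mathcal K$. If $X\in\mathcal K$, $t\ge1$, and $Z$ represents the law of $tX$, then $Z/t\in\mathcal K$, so $Z=tX$.

**Brenier liftings and their limits.** If $Y\in\mathcal L^2$ has a density, then $\mathcal K_Y$ is a lifting (Brenier, 1991; Ambrosio et al., 2005). A lifting is a *limit of Brenier liftings* if there are such cones, with representatives $Z_{k,\mu}$, for which $(Z_{k,\mu_1},\dots,Z_{k,\mu_m})$ converges in law to $(Z_{\mu_1},\dots,Z_{\mu_m})$ for all $\mu_1,\dots,\mu_m$. The cones may live on other probability spaces.

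**Ranks.** For $v\ne0$, the uniform law on the segment $[0,v]$ has a representative $vU_v$. The *rank* $U_v$ is uniform on $[0,1]$, and $v\mapsto U_v$ is continuous in mean square. In $\mathcal K_Y$, it is a nondecreasing function of $\langle v,Y\rangle$.

## 4 Liftings beyond the Brenier cone

**Twisted cones.** Let $\Omega=[0,1]^2$ with Lebesgue measure. Fix

$$h\in C_c^\infty((0,1)^2),\qquad |\nabla h|\le1,\qquad \kappa=e^h. \tag{2}$$

Let $\mathcal C_h$ be the set of smooth maps $X:[0,1]^2\to\mathbb R^2$ such that $X_1$ is constant on each vertical side, $X_2$ is constant on each horizontal side, and

$$\begin{pmatrix}1&0\\0&\kappa\end{pmatrix}DX\quad\text{is symmetric and positive definite.} \tag{3}$$

The *twisted cone* $\mathcal K_h$ is the closure of $\mathcal C_h$ in $\mathcal L^2$. For $h=0$, condition (3) says that $X$ is the gradient of a strongly convex function.

The next two results replace Brenier's theorem. Their proofs are in Appendices A and B. Let $T_N$ truncate each coordinate to $[-N,N]$.

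**Lemma 4.1 (Stability).** There is a universal constant $C$ such that all $X,X'\in\mathcal K_h$, with laws $\mu,\mu'$, satisfy

$$\mathbb E|T_NX-T_NX'|\le C\sqrt{N\,\mathcal W_1(\mu,\mu')}\qquad(N>0).$$

**Proposition 4.2 (Existence).** Let $\rho$ be a smooth positive probability density on a closed axis-parallel square, constant near its boundary. Then some $X\in\mathcal C_h$ has law $\rho$.

**Layered cones.** In any dimension, a *base* is a random pair $(R,Y)\in[0,1]\times\mathbb R^d$. A set $\Gamma$ of triples $(r,y,x)$ is *layered* if every finite cycle in it satisfies

$$\sum_{i:\ r_i=\max_jr_j}\langle y_i,x_i-x_{i+1}\rangle\ge0. \tag{4}$$

This is the limit of cyclic monotonicity for the pairs $(k^ry,x)$ as $k\to\infty$. Let $\mathcal K(R,Y)$ consist of all $X\in\mathcal L^2$ such that $(R,Y,X)$ lies almost surely (a.s.) in a Borel layered set.

The base is *regular* if, for every Borel layered $\Gamma$, there is a.s. at most one $x$ with $(R,Y,x)\in\Gamma$. A monotone set is single-valued Lebesgue almost everywhere, so it suffices that $Y$ have a conditional density given $R$. Constant $R$ gives (1). A uniform $R$ with an independent Gaussian $Y$ gives the inverse of a Gauss transport.

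**Proposition 4.3.** For a regular base, $\mathcal K(R,Y)$ is a lifting and a limit of Brenier liftings.

The proof is in Appendix D.

## 5 Classification

The following lemma is the only place where we use (A3) as a hypothesis. It is proved in Appendix E.

**Lemma 5.1 (Directions).** For every lifting $\mathcal K$, there is a measurable $n:\Omega^2\to\mathbb S^{d-1}$, with $n^{21}=-n^{12}$ a.s., such that:

(a) $\langle n^{12},X^1-X^2\rangle\ge0$ a.s., for each $X\in\mathcal K$;

(b) $\langle n^{12},v\rangle\,(U_v^1-U_v^2)>0$ a.s., for each $v\ne0$;

(c) $0\in\operatorname{conv}\{n^{12},n^{23},n^{31}\}$ a.s.

In a Brenier cone, $n^{12}$ is the direction of $Y^1-Y^2$. Property (c) makes three directions coplanar. This is a strong constraint for $d\ge3$, but coplanarity is automatic for $d=2$. The first theorem shows that the resulting freedom is real.

**Theorem 5.2 (The plane).** Under (2), $\mathcal K_h$ is a lifting of $\mathcal P_2(\mathbb R^2)$, and the joint laws of its representatives determine $h$. If $h\ne0$, then:

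(a) $\mathcal K_h$ is not a limit of Brenier liftings;

(b) there is no cost $c(\omega,x)$, integrable in $\omega$ for each $x$, such that for every finitely supported $\mu$ the representative $Z_\mu$ is the unique minimizer of $\mathbb E\,c(\cdot,X)$ among all $X$ with law $\mu$.

In higher dimensions, the layered cones exhaust all possibilities.

**Theorem 5.3 (Dimension at least three).** For $d\ge3$, a set $\mathcal K\subset\mathcal L^2$ is a lifting if and only if $\mathcal K=\mathcal K(R,Y)$ for a regular base.

The proofs are in Appendices C and F. For $d=1$, Lemma 5.1 makes every element of a lifting a nondecreasing function of $U_1$, so the lifting is a Brenier cone. Together, these results answer our question.

**Corollary 5.4.** Every lifting of $\mathcal P_2(\mathbb R^d)$ is a limit of Brenier liftings if and only if $d\ne2$.

**Remark 5.5.** For $d\ge3$, the word "limit" is needed. By (b), the ranks determine $n$. If $R$ is nonconstant and $Y$ is an independent Gaussian vector, then $n^{12}=n^{13}$ with positive probability. This never happens in (1).

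## 6 Conclusion

Outside the plane, convexity, continuous representation and convexity of the entropy force quadratic optimal transport, up to limits. A different class of maps must therefore give up one of these properties or cover a smaller family of measures. In the plane there are infinitely many other choices. We have not classified all planar liftings, and we do not know whether (A3) follows from (A1) and (A2).

## References

- Ambrosio, L., Gigli, N., and Savaré, G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2005.
- Ashlagi, I., Braverman, M., Hassidim, A., and Monderer, D. Monotonicity and implementability. *Econometrica*, 2010.
- Blaschke, W. and Bol, G. *Geometrie der Gewebe*. Springer, 1938.
- Bogachev, V. I. and Kolesnikov, A. V. Mass transport generated by a flow of Gauss maps. *J. Funct. Anal.*, 2009.
- Brenier, Y. Polar factorization and monotone rearrangement of vector-valued functions. *Comm. Pure Appl. Math.*, 1991.
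- Carlier, G., Galichon, A., and Santambrogio, F. From Knothe's transport to Brenier's map and a continuation method for optimal transport. *SIAM J. Math. Anal.*, 2010.
- Chernozhukov, V., Galichon, A., Hallin, M., and Henry, M. Monge–Kantorovich depth, quantiles, ranks and signs. *Ann. Statist.*, 2017.
- Delalande, A. and Mérigot, Q. Quantitative stability of optimal transport maps under variations of the target measure. *Duke Math. J.*, 2023.
- Ekeland, I., Galichon, A., and Henry, M. Comonotonic measures of multivariate risks. *Math. Finance*, 2012.
- Gigli, N. On the inverse implication of Brenier–McCann theorems and the structure of $(\mathcal P_2(M),W_2)$. *Methods Appl. Anal.*, 2011.
- Gilbarg, D. and Trudinger, N. S. *Elliptic Partial Differential Equations of Second Order*. Springer, 2001.
- Gilboa, I. and Schmeidler, D. Inductive inference: an axiomatic approach. *Econometrica*, 2003.
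- McCann, R. J. Existence and uniqueness of monotone measure-preserving maps. *Duke Math. J.*, 1995.
- Nguyen, D. H. Accelerated proximal gradient methods for multiobjective optimization over probability measures via Hilbert-space lifting. arXiv preprint, November 2026.
- Nylöf, J., Nietert, S., Pallage, J., Ferrari-Trecate, G., Kuhn, D., and Lygeros, J. An accelerated proximal gradient method for Wasserstein space. arXiv:2611.08468, 2026.
- Rockafellar, R. T. *Convex Analysis*. Princeton University Press, 1970.
- Saks, M. and Yu, L. Weak monotonicity suffices for truthfulness on convex domains. *ACM EC*, 2005.
- Shen, Y. and Zheng, W. On Monge–Kantorovich problem in the plane. *C. R. Math.*, 2010.
- Tanaka, K. Accelerated gradient descent method for functionals of probability measures by new convexity and smoothness based on transport maps. arXiv preprint, 2023.
- Tang, J., Li, Q., and Gangbo, W. Nesterov acceleration in optimizing over probability measures. arXiv:2607.23008, 2026.

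## A Proof of Lemma 4.1 (stability)

By density, we may assume $X,X'\in\mathcal C_h$. Write $\mathcal W_1=\mathcal W_1(\mu,\mu')$. By (2), $|h|\le\frac12$, so $e^{-1/2}\le\kappa\le e^{1/2}$ and $|\partial_1\kappa|\le e^{1/2}$. We write $(t,y)$ for a point of the square, and $\xi$ for its first coordinate viewed as a random variable.

*Step 1 (mixed coordinates).* Since $\partial_2X_2>0$, the map $(t,y)\mapsto(t,z)=(t,X_2(t,y))$ is a diffeomorphism onto a rectangle $[0,1]\times[z_0,z_1]$. Regard $x=X_1$ and $y$ as functions of $(t,z)$. The chain rule gives $\det DX=x_t/y_z$ and turns (3) into

$$x_z=-\kappa(t,y)\,y_t,\qquad x_t>0,\qquad y_z>0. \tag{5}$$

In particular, $X$ is injective. Extend $x$ and $y$ to all $z\in\mathbb R$, keeping them constant in $z$ on each side of $[z_0,z_1]$. They are Lipschitz, and the equation in (5) still holds almost everywhere. With $K(t,y)=\int_0^y\kappa(t,s)\,ds$ and $K_1=\partial_1K$, it reads

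$$x_z+\partial_t[K(t,y)]=K_1(t,y). \tag{6}$$

*Step 2 (energy identity).* Let

$$S(t,z)=\int_0^ty(s,z)\,ds=\mathbb P(\xi\le t,\ X_2\le z).$$

Define $x',y',S'$ from $X'$ in the same way, and put $u=S-S'$. Then $u$ has compact support, $u(0,z)=0$ and $u_t=y-y'$. The function $\delta(z)=u(1,z)$ is a difference of marginal distribution functions. Hence $|\delta|\le1$ and $\int|\delta|\le\mathcal W_1$.

Put $\Delta K=K(t,y)-K(t,y')$, and define $\Delta K_1$ likewise. Subtract the two copies of (6), multiply by $u$, and integrate over $[0,1]\times\mathbb R$:

$$\iint\Delta K\,u_t=-I+\int\Delta K|_{t=1}\,\delta\,dz-\iint\Delta K_1\,u,\qquad I=\iint(x-x')\,u_z. \tag{7}$$

*Step 3 (a lower bound for $I$).* Let $G(t,z)=\int_t^1x(s,z)\,ds$. By (6), $|G_z|\le2e^{1/2}$. Therefore

$$\Psi(a,z)=\max_{0\le t\le1}\,[G(t,z)+ta]$$

is Lipschitz with a universal constant. Since $x$ increases in $t$, the maximum for $(a,z)=X$ is attained at $t=\xi$. Thus

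$$G(\xi,X_2)=\Psi(X)-\xi X_1,\qquad G(\xi,X_2')\le\Psi(X')-\xi X_1'.$$

The same relations hold with primed and unprimed objects exchanged. By Fubini's theorem,

$$\begin{aligned}I&=\mathbb E\big[G(\xi,X_2)-G(\xi,X_2')+G'(\xi,X_2')-G'(\xi,X_2)\big]\\&\ge\int(\Psi-\Psi')\,d(\mu-\mu')\ge-C\,\mathcal W_1.\end{aligned}$$

*Step 4 (absorption).* Let $\mathcal E=\iint u_t^2$. The function $u-t\delta$ vanishes at $t=0$ and $t=1$, and $\delta$ is the mean of $u_t$ in $t$. The Poincaré inequality on $[0,1]$ gives $\|u\|_2\le\sqrt{\mathcal E}/\pi+\sqrt{\mathcal W_1}$. Moreover,

$$\Delta K\,u_t\ge e^{-1/2}u_t^2,\qquad|\Delta K_1|\le e^{1/2}|u_t|,\qquad|\Delta K|\le e^{1/2}.$$

Hence (7) yields

$$\big(e^{-1/2}-e^{1/2}/\pi\big)\,\mathcal E\le C\,\mathcal W_1+e^{1/2}\sqrt{\mathcal E\,\mathcal W_1}.$$

Since $e<\pi$, we get $\mathcal E\le C\,\mathcal W_1$. For fixed $t$, the functions $y(t,\cdot)$ and $X_2(t,\cdot)$ are inverse to each other. Therefore

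$$\mathbb E|T_NX_2-T_NX_2'|=\int_0^1\!\!\int_{-N}^N|y-y'|\,dz\,dt\le\sqrt{2N\mathcal E}.$$

Exchanging the two coordinates in both source and target replaces $h(t,y)$ by $-h(y,t)$, which also satisfies (2). This gives the same bound for $X_1$. ∎

## B Proof of Proposition 4.2 (existence)

The set $\mathcal C_h$ is invariant under translations and positive scalings, so we may assume that the target square is $[0,1]^2$. Extend $\rho$ and $\kappa$ to be even and $2$-periodic in each variable. Both extensions are smooth.

*Step 1 (a scalar equation).* Put

$$F(a,z)=\int_0^a\rho(s,z)\,ds,\qquad f(z)=F(1,z),\qquad b=\partial_2F-\frac{f'}{f}F.$$

The function $b$ is smooth, and it is odd and $2$-periodic in each variable. For a function $u(t,z)$ with these same symmetries, define $x$ and $y$ by

$$F(x,z)=tf(z)+u_z,\qquad y=\int_0^zf+u_t. \tag{8}$$

Differentiating (8) shows that $x_z=-\kappa(t,y)y_t$ is equivalent to

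$$\rho(x,z)\,\kappa(t,y)\,u_{tt}+u_{zz}-\frac{f'}{f}\,u_z=b(x,z). \tag{9}$$

Here $x$ is odd in $t$ and even in $z$, while $y$ is even in $t$ and odd in $z$. Both $x-t$ and $y-z$ are periodic. So the coefficient of $u_{tt}$ is even and periodic in each variable, and the right side is odd and periodic in each variable.

*Step 2 (fixed point).* Freeze $x,y$ using a function $\bar u\in C^{1,\beta}$ with the above symmetries. Then (9) becomes linear. Its ellipticity constants, and the bounds on its coefficients and right side, do not depend on $\bar u$.

An odd periodic solution vanishes on the boundary of $[0,1]^2$, so the maximum principle bounds it uniformly (Gilbarg and Trudinger, 2001, Theorem 3.7). Schauder estimates and the method of continuity, started at the Laplacian, give a unique odd periodic solution $u\in C^{2,\beta}$.

In two variables, a bounded solution of a uniformly elliptic equation $\sum a_{ij}\partial_{ij}u=g$ has an interior $C^{1,\alpha}$ bound in terms of $\|u\|_\infty+\|g\|_\infty$. The exponent and constant do not depend on the continuity of the coefficients (Gilbarg and Trudinger, 2001, Theorem 12.4). Absorbing the first-order term by interpolation, we obtain $\|u\|_{C^{1,\alpha}}\le C$ independently of $\bar u$.

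Take $\beta<\alpha$. The map $\bar u\mapsto u$ has relatively compact range in $C^{1,\beta}$. It is continuous by the Schauder estimates and uniqueness. Schauder's fixed point theorem gives a solution of (9), which is smooth by bootstrapping.

*Step 3 (positivity).* By (8), $w:=y_z=\rho(x,z)\,x_t$. Applying $\partial_t\partial_z$ to $x_z=-\kappa(t,y)y_t$ gives

$$\partial_z^2(w/\rho)+\partial_t^2(\kappa w)-\partial_t\big((\partial_1\kappa)\,w\big)=0,$$

with the coefficients evaluated along the solution. This is $L^*w=0$ on the torus $(\mathbb R/2\mathbb Z)^2$, where

$$L=\rho^{-1}\partial_z^2+\kappa\,\partial_t^2+(\partial_1\kappa)\,\partial_t.$$

The operator $L$ generates a nondegenerate diffusion on a compact connected manifold. Hence the kernel of $L^*$ is spanned by its strictly positive invariant density. Since $\int_0^2w\,dz=2$, we have $w>0$.

By (8), $x=t$ for $t\in\{0,1\}$, and $y=z$ for $z\in\{0,1\}$. So $(t,y)\mapsto(x,z)$ defines a diffeomorphism $X$ of the square that preserves each side. It satisfies (5), so $X\in\mathcal C_h$. Finally, $\det DX=1/\rho(X)$, so $X$ has law $\rho$. ∎

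## C Proof of Theorem 5.2 (the plane)

*Step 1 (A1 and A2).* The set $\mathcal C_h$ is convex, and so is its closure. Suppose that $X_k\in\mathcal K_h$ have laws converging in $\mathcal W_2$. By Lemma 4.1 and tightness, $(X_k)$ is Cauchy in probability. The variables $|X_k|^2$ are uniformly integrable, so $(X_k)$ converges in $\mathcal L^2$. Thus the law map is injective on $\mathcal K_h$, with closed range and continuous inverse. The laws in Proposition 4.2 are dense, so the map is onto.

*Step 2 (A3).* Elements of $\mathcal C_h$ are injective, so on this set

$$\tilde H(X)=\int h-\int\log\det\big(\operatorname{diag}(1,\kappa)DX\big).$$

This is convex by (3). Now let $H(\mu_0),H(\mu_1)<\infty$. Condition each $\mu_j$ on a large ball, mollify it, and mix it with a little of the uniform law on a larger square. This gives laws $\mu_{j,k}\to\mu_j$ as in Proposition 4.2, with $\limsup_kH(\mu_{j,k})\le H(\mu_j)$. Their representatives converge by Step 1. Lower semicontinuity of $H$ passes the convexity inequality to the limit.

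*Step 3 (three ranks).* Extend $\kappa$ by $1$ outside the square. Follow the solution of $dy/dt=-1/\kappa$ through $(t,y)$, and let $g(t,y)$ be its height at $t=0$. Then $g$ is smooth and $\partial_2g=\kappa\,\partial_1g>0$. Its level sets meet the open square in connected arcs.

Every $X\in\mathcal K_h$ satisfies, in distributions,

$$\partial_2X_1=\kappa\,\partial_1X_2,\qquad\partial_1X_1\ge0,\qquad\partial_2X_2\ge0.$$

Suppose $X=x+vV$ with $x$ constant and $V$ scalar. For $v=e_1$, $e_2$ or $e_1+e_2$, it follows that $V$ is a nondecreasing function of $t$, $y$ or $g$, respectively. Hence $U_{e_1}=t$, $U_{e_2}=y$, and $U_{e_1+e_2}$ is a continuous strictly increasing function of $g$. The joint law of these ranks determines the level curves of $g$, and therefore $h$.

*Step 4 (six points).* Take six independent samples $\omega^i,\bar\omega^i$, with $i\in\mathbb Z/3$. Let $\mathcal T$ be the event that, for all $i$,

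$$U_{e_1}(\omega^i)<U_{e_1}(\bar\omega^{i-1}),\quad U_{e_2}(\omega^i)<U_{e_2}(\bar\omega^{i+1}),\quad U_{e_1+e_2}(\omega^i)>U_{e_1+e_2}(\bar\omega^i).$$

We show that $\mathcal T$ has positive probability if $h\ne0$.

Let $\sigma$ be the minimum of $t+y$ on $\operatorname{supp}h$. Then $g=t+y$ on $\{t+y<\sigma\}$. Take $\varepsilon>0$ smaller than the distance from $\operatorname{supp}h$ to the boundary, and a point $p$ with $h(p)\ne0$ and $p_1+p_2<\sigma+\varepsilon$. For small $s>0$, put

$$(a_1,b_1)=p-(\varepsilon,\varepsilon),\qquad(a_2,b_2)=p,\qquad(a_3,b_3)=p+(s,s),$$

and let $d_i=g(a_i,b_{i+1})-g(a_{i+1},b_i)$. The four points in $d_1$ and $d_3$ lie in $\{t+y<\sigma\}$, so $d_1=d_3=0$. On the other hand,

$$d_2=s\,(\kappa(p)-1)\,\partial_1g(p)+o(s)\ne0.$$

A small change of $b_2$ and $a_3$ gives all three $d_i$ the sign of $d_2$. After exchanging two indices if necessary, they are all positive. For small $\eta>0$, the points $\omega^i=(a_i,b_{i+1})$ and $\bar\omega^i=(a_{i+1}+\eta,b_i+\eta)$ satisfy all nine inequalities. So does an open set of nearby configurations.

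*Step 5 (no additive representation).* Suppose there are real functions $f_1,f_2$ such that, for almost every pair of samples, a strict increase of $U_{e_1}$, $U_{e_2}$ or $U_{e_1+e_2}$ forces a strict increase of $f_1$, $f_2$ or $f_1+f_2$, respectively. Summing the nine inequalities then shows that $\mathcal T$ is null.

In a Brenier lifting we can take $f_j=Y_j$. The event $\mathcal T$ is an open condition on the ranks, so it stays null under convergence in law. With Step 4, this proves (a).

For (b), Step 3 shows that the laws on $\{x,x+v\}$ have representatives $x+v\mathbf 1\{U_v>q\}$, for our three vectors $v$. Suppose that these are unique minimizers for a cost $c$. Then $c(\cdot,x)-c(\cdot,x+v)$ is strictly larger on $\{U_v>q\}$ than on its complement, for almost every pair. Otherwise, exchanging two subsets of equal mass would not increase the cost. Apply this to all rational $q$. The functions

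$$f_1=c(\cdot,0)-c(\cdot,e_1),\qquad f_2=c(\cdot,e_1)-c(\cdot,e_1+e_2)$$

then make $\mathcal T$ null, contradicting Step 4. ∎

## D Layered cones: proof of Proposition 4.3

**Lemma D.1 (Potentials).** Suppose that cycles of independent copies of a random triple $(R,Y,X)$ satisfy (4) a.s. Then there are proper lsc convex functions $\varphi_r$ such that, outside a null set:

- (P1) $X\in\partial\varphi_R(Y)$;
- (P2) if $R(\omega')<R(\omega)=r$, then $\varphi_r(0)=0$ and $X(\omega')\in\partial\varphi_r(0)$.

In particular, the triple lies a.s. in a Borel layered set. If $X$ is bounded, the $\varphi_r$ are uniformly Lipschitz. Away from the atoms of $R$, they are support functions of an increasing family of convex sets, and only cycles of length two are needed there.

*Proof.* For an atom $r$, the support of $\mathrm{Law}((Y\mathbf 1\{R=r\},X);R\le r)$ is cyclically monotone. Take $\varphi_r$ from Rockafellar's construction, which is a supremum of affine functions with slopes in the support of $X$. If $\mathbb P(R<r)>0$, normalize $\varphi_r(0)=0$.

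For any $r$, let $C_r$ be the closed convex hull of the support of $\mathrm{Law}(X;R<r)$. Cycles of length two and Fubini's theorem give $\langle Y,X-x\rangle\ge0$ for all $x\in C_R$, a.s. Also $X\in\bigcap_{s>R}C_s$ a.s. For each rational point $q$, the function $r\mapsto\operatorname{dist}(q,C_r)$ is monotone. Hence $\bigcap_{s>r}C_s=C_r$ for all but countably many $r$. Away from the atoms, $X$ therefore a.s. maximizes $\langle Y,\cdot\rangle$ over $C_R$. There we take $\varphi_r$ to be the support function of $C_r$.

Finally, (P1), (P2) and cyclic monotonicity of $\partial\varphi_r$ give (4) for all cycles outside the null set. ∎

By the lemma, $\mathcal K(R,Y)$ is described by a.s. inequalities that are linear in $X$. So (A1) holds.

*Step 1 (uniqueness).* Let $X,\bar X\in\mathcal K(R,Y)$ have the same law, with potentials $\varphi,\bar\varphi$. Put $D=\varphi_R(Y)-\bar\varphi_R(Y)$. On $\{D=0\}$, the functions $\max(\varphi_r,\bar\varphi_r)$ satisfy (P1) and (P2) for both maps. The union of the two graphs over this event is thus layered, and regularity gives $X=\bar X$ there.

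Suppose that $E=\{X\ne\bar X\}$ has positive probability. Both maps have the same law on $E$. So we can couple $\omega$ and $\omega'$, each with law $\mathbb P(\cdot\mid E)$, such that $X(\omega)=\bar X(\omega')=:x$. Let primes denote values at $\omega'$. Both $D$ and $D'$ are a.s. nonzero.

- If $R<R'$, then $\varphi_{R'}(Y')\ge\langle x,Y'\rangle\ge\bar\varphi_{R'}(Y')$, so $D'>0$.
- If $R>R'$, then symmetrically $D<0$.
- If $R=R'$, adding the two subgradient inequalities gives $D\le D'$. Equality forces $x\in\partial\varphi_R(Y')$.

Hence $(1+R)\operatorname{sign}D\le(1+R')\operatorname{sign}D'$, strictly if $R\ne R'$. The two sides have the same law, so $R=R'$ a.s. In the same way, $D=D'$ a.s. Thus $\bar X$ satisfies (P1) and (P2) on $E$ with the potentials of $X$. This contradicts regularity.

*Step 2 (existence and continuity).* Enlarge the space by an independent standard Gaussian vector $\zeta$, and put

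$$Y_k=k^RY\mathbf 1\{|Y|\le k\}+\zeta/k.$$

Let $\mu_k\to\mu$ in $\mathcal W_2$. Let $X_k$ have law $\mu_k$ and belong to either $\mathcal K_{Y_k}$ or $\mathcal K(R,Y)$. Along a subsequence, $(R,Y,X_k)$ converges in law to a triple $(R,Y,X)$.

For independent copies of $(R,Y,X_k)$, the negative part of the sum in (4) tends to zero in probability. In the Brenier case, this follows by dividing the cyclic monotonicity inequality by $k^{\max_iR^i}$. The sum is continuous in the $x_i$, and the law of the base is fixed. By Lusin's theorem, the limit satisfies (4) a.s.

Lemma D.1 and regularity make $X$ a function of $(R,Y)$. It is therefore the unique element of $\mathcal K(R,Y)$ with law $\mu$. Since $X$ is a function of the base, $X_k\to X$ in probability. Uniform integrability gives convergence in $\mathcal L^2$. This proves (A2) and the approximation by Brenier liftings.

*Step 3 (entropy).* In $\mathcal K_{Y_k}$, we have

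$$\tilde H\big((1-s)Z_{k,\mu}+sZ_{k,\mu'}\big)\le(1-s)H(\mu)+sH(\mu').$$

Step 2 and lower semicontinuity give (A3). ∎

## E Proof of Lemma 5.1 (directions)

*Step 1 (no collisions).* Let $X_1,\dots,X_m\in\mathcal K$ be simple, and let $E_a$ be the cells of positive probability in the partition that they generate. For $t\in\mathbb R^m$, let $z_a(t)$ be the value of $\sum_kt_kX_k$ on $E_a$. We claim that, for $a\ne b$, the linear map $\ell=z_a-z_b$ does not send $\mathbb R_+^m$ onto $\mathbb R^d$.

Let $G\in\mathcal K$ be uniform on the unit cube, and let $g_c$ be the density of $\mathrm{Law}(G;E_c)$. By (A3), the function

$$f(t)=\tilde H\Big(G+\sum_kt_kX_k\Big)=H\Big(\sum_cg_c(\cdot-z_c(t))\Big)$$

is convex on $\mathbb R_+^m$. It is at least $f_*=\sum_c\int g_c\log g_c$. Equality holds exactly when the translated densities are mutually singular.

Suppose that the claim fails. Choose $t_1\in\mathbb R_+^m$ such that the translates of $g_a$ and $g_b$ overlap on a set of positive measure. Choose $t_0$ with positive entries and $\ell(t_0)=0$, by adding to $\mathbf 1$ a nonnegative preimage of $-\ell(\mathbf 1)$. Then $f(t_1+st_0)>f_*$ for all $s\ge0$.

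For a small generic vector $\eta$, both $t_0\pm\eta$ are positive, and at each of them all the $z_c$ are distinct. The $g_c$ have bounded support, so $f(t_1+s(t_0\pm\eta))=f_*$ for large $s$. This contradicts convexity and proves the claim.

*Step 2 (part (a)).* By (A2), there is a dense sequence $(X_k)$ of simple elements in $\mathcal K$. By Step 1, for almost every pair of samples, the first $m$ increments $X_k^1-X_k^2$ lie in a closed half-space through the origin, for every $m$. By compactness of the sphere, one unit normal works for all $k$. Select it measurably for $\omega^1<\omega^2$ in a Borel linear order on $\Omega$, and extend by antisymmetry. Density gives (a).

*Step 3 (part (b)).* Put $\Delta_v=U_v^1-U_v^2$, which is a.s. nonzero. By (a), $\langle n^{12},v\rangle\Delta_v\ge0$. On the event $\langle n^{12},v\rangle=0$, the same inequality for $v\pm\varepsilon e_j$ gives

$$\pm\langle n^{12},e_j\rangle\,\Delta_{v\pm\varepsilon e_j}\ge0.$$

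Letting $\varepsilon\to0$ shows that $\langle n^{12},e_j\rangle=0$ there for every $j$. So the event is null.

*Step 4 (part (c)).* If the convex hull misses $0$, some rational $v$ has positive inner product with all three directions. By (b), $U_v^1>U_v^2>U_v^3>U_v^1$, which is impossible. ∎

## F Proof of Theorem 5.3 (dimension at least three)

One implication is Proposition 4.3. For the other, let $\mathcal K$ be a lifting with direction field $n$. By Lemma 5.1(b), the law of $n^{12}$ gives no mass to any linear hyperplane.

### F.1 From directions to a base

*Step 1 (at most one atom).* By Lemma 5.1(c), a.s.,

$$n^{12}\ne n^{13}\quad\Longrightarrow\quad n^{23}\in\operatorname{span}(n^{12},n^{13}). \tag{10}$$

Fix a typical $\omega^1$. The conditional law of $n^{12}$, restricted to any linear hyperplane, is concentrated on at most one point. Otherwise (10) would put $n^{23}$ in that hyperplane with positive probability.

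Since $d\ge3$, any two vectors lie in a linear hyperplane. So this conditional law has at most one atom, and the rest of it gives no mass to linear hyperplanes. Let $\Theta(\omega^1)$ be the atom and $R(\omega^1)$ its mass, with $R=0$ if there is no atom. Write $j\prec i$ if $R^i>0$ and $n^{ij}=\Theta^i$. For every proper subspace $V$ that depends only on samples other than $\omega^j$, we have, a.s.,

$$n^{ij}\in V\quad\Longrightarrow\quad j\prec i. \tag{11}$$

*Step 2 (the layers).* The relations $2\prec1$ and $1\prec2$ a.s. do not both hold. Together they give $n^{12}=\Theta^1=-\Theta^2$. By independence, this common value is a.s. one of the countably many atoms of $\Theta$, but $n^{12}$ has no atoms.

If $2\prec1$ and $3\not\prec1$, then (10) gives $n^{32}\in\operatorname{span}(\Theta^1,n^{13})$, and (11) gives $2\prec3$. Let $B^i$ be the set of points preceding $\omega^i$, so that $\mathbb P(B^i)=R^i$. We have shown that $3\not\prec1$ implies $B^1\subset B^3$ up to a null set. Hence $R^3<R^1$ implies $3\prec1$, and $B^1,B^3$ are a.s. nested.

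A *layer* is an event $\{R=r\}$ of positive probability. On a layer, the sets $B^i$ are nested and have equal mass, so they a.s. equal a fixed set. This set meets the layer in a null set, since its points there would precede each other. We conclude that, a.s., $2\prec1$ if and only if $R^2<R^1$. In particular, $\mathbb P(R^2<R^1\mid\omega^1)=R^1$.

*Step 3 (coordinates on a layer).* Draw $\omega^1,\omega^2,\omega^3$ from a layer $\{R=r\}$. Draw $\omega^0$ from $\{R<r\}$ if $r>0$, and from the layer if $r=0$. Put $\theta_i=n^{i0}$.

Given $\omega^0$, the law of $\theta_i$ gives no mass to linear hyperplanes. For $r=0$, this is (11). For $r>0$, it follows from $\theta_i=\Theta^i$ and Lemma 5.1(b). Since $d\ge3$, the vectors $\theta_1,\theta_2,\theta_3$ are a.s. linearly independent.

Lemma 5.1(c) for the triple $(i,j,0)$ gives

$$n^{ij}=a_{ij}\theta_i-a_{ji}\theta_j,\qquad a_{ij},a_{ji}\ge0.$$

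Both coefficients are positive by (11). The vectors $n^{12},n^{23},n^{31}$ are linearly dependent, so

$$a_{12}a_{23}a_{31}=a_{21}a_{32}a_{13}.$$

Fix typical $\omega^0,\omega^3$ and define $Y(\omega^1)=(a_{13}/a_{31})\,\theta_1$. The last identity says that $n^{12}$ is a positive multiple of $Y^1-Y^2$.

On the complement $\Omega_c$ of all layers, put $Y=\Theta$. Altogether, $n^{12}$ is a.s. a positive multiple of

$$N^{12}=Y^1\mathbf 1\{R^1\ge R^2\}-Y^2\mathbf 1\{R^2\ge R^1\}.$$

So every $X\in\mathcal K$ satisfies (4) for cycles of length two. By Lemma 5.1(b), $Y$ gives no mass to affine hyperplanes on a layer, and no mass to linear hyperplanes on $\Omega_c$.

### F.2 The base is regular

Let $E$ be an event contained in one layer or in $\Omega_c$. Call $V:E\to\mathbb R^d$ *monotone* if $\langle N^{12},V^1-V^2\rangle\ge0$ for almost every pair in $E$. After removing a null set, this holds for all pairs. On a layer this follows by passing to supports, and on $\Omega_c$ it follows from Lemma D.1.

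If $V$ is simple, we may also assume that the inequality is strict whenever $V^1\ne V^2$. Indeed, on a layer, the values of $Y$ corresponding to two values $v\ne v'$ of $V$ are separated by a hyperplane normal to $v-v'$, and this hyperplane is null. On $\Omega_c$, we use that $\langle Y,v-v'\rangle\ne0$ a.s. Consequently, simple monotone maps are functions of $(R,Y)$. So are their limits, including all elements of $\mathcal K$.

*Step 1 (a density bound).* Let $G\in\mathcal K$ be uniform on the unit cube. Let $\mathcal V$ be the $L^2$-closure of the simple monotone maps on $E$. It is a convex cone, hence weakly closed.

For simple monotone $V$, strictness shows that $G+V$ has disjoint images on the level sets of $V$. So $\mathrm{Law}(G+V;E)$ has density at most $1$. This bound passes to every $V\in\mathcal V$.

*Step 2 (two subgradients).* Suppose that the base is not regular. By measurable selection, there are an event $E$ as above, of positive probability, and bounded maps $W,W'$ that differ everywhere on $E$ and whose graphs together form a layered set. We may assume that $Y$ is bounded on $E$. We may also assume that $\langle W-W',AY\rangle\neq0$ on $E$, for a fixed matrix $A=e_je_1^\top$.

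Apply Lemma D.1 to a random choice between $W$ and $W'$. It gives uniformly Lipschitz convex functions $\psi_r$ with $W,W'\in\partial\psi_R(Y)$.

Approximate $\psi_r$ within $\varepsilon^2$, on a fixed large ball, by convex polyhedral functions $\psi_{r,\varepsilon}$. Take their slopes in one finite set, bounded uniformly in $\varepsilon$. On $\Omega_c$, use the support functions of the convex hulls of the grid points near $C_r$; these hulls are nested. Then

$$V_\varepsilon=(I+\varepsilon A)^\top\,\nabla\psi_{R,\varepsilon}(Y+\varepsilon AY)$$

is a.s. defined, simple and monotone. Let $V_+\in\mathcal V$ be a weak limit point as $\varepsilon\to0$. Convexity and a passage to the limit give

$$V_+\in\partial\psi_R(Y),\qquad\langle V_+,AY\rangle\ge\max_{w\in\partial\psi_R(Y)}\langle w,AY\rangle.$$

Replacing $A$ by $-A$ gives a second subgradient $V_-\in\mathcal V$, and $V_+\ne V_-$ a.s. on $E$.

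*Step 3 (too many disjoint sets).* Let $J=Y$ on a layer and $J=RY$ on $\Omega_c$. The same polyhedral approximation, applied to $|y|^2/2$ or $r|y|$, shows that $J\in\mathcal V$. Moreover, $\langle N^{12},J^1-J^2\rangle>0$ whenever $(R^1,Y^1)\neq(R^2,Y^2)$. For $s\in[0,1]$, put

$$X_s=G+J+sV_++(1-s)V_-.$$

Suppose that $X_s(\omega^1)=X_{s'}(\omega^2)$ at points outside a fixed null set. Taking the inner product with $N^{12}$ shows that the two bases agree. All the maps involved are functions of the base, so $s=s'$.

The sets $X_s(E)$ are therefore disjoint. They are analytic, and by Step 1 each has positive Lebesgue measure. There are uncountably many of them, which is impossible.

### F.3 From pairs to cycles

We use the following result of Saks and Yu (2005): *a monotone map with finite range, defined on a convex subset of $\mathbb R^d$, is cyclically monotone.* We will apply it in the target space, after a change of measure.

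*Step 1 (change of measure).* Let $\mathbb P'\ll\mathbb P$ be a probability measure, and let $F\subset\mathbb R^d$ be finite. By (A2), $\mu\mapsto\mathrm{Law}_{\mathbb P'}(Z_\mu)$ is a continuous map of the simplex of laws on $F$ into itself. It sends each face into itself, so it is onto by Brouwer degree. Thus every law on $F$ is the $\mathbb P'$-law of an $F$-valued element of $\mathcal K$.

*Step 2 (compatible pairs).* Fix a layer $E=\{R=r\}$, and let $\nu=\mathrm{Law}(Y;E)$. Let $\mu$ be a law supported on a closed ball $B$, with positive density there. The $B$-valued elements of $\mathcal K$ form a compact set by (A2). For such an element $X$, put

$$\sigma_X=\mathrm{Law}((Y,X);E),\qquad\tau_X=\mathrm{Law}((0,X);R<r).$$

Call a measure $\sigma$ on $\mathbb R^d\times B$ *compatible* with $X$ if, for $\Sigma=\operatorname{supp}(\sigma+\sigma_X+\tau_X)$:

1. $\Sigma$ is monotone;
2. a.s. on $\{R>r\}$, $\langle Y,X-x\rangle\ge0$ for all $(y,x)\in\Sigma$;
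3. the second marginal of $\sigma$ equals $\mu-\mathrm{Law}(X;E^c)$.

These conditions are preserved when $X$ converges in $\mathcal L^2$ and $\sigma,\mu$ converge weakly.

For a compatible pair, let $C$ be the closed convex hull of the second projection of $\Sigma$. By condition 2, $X\notin\operatorname{int}C$ on $\{R>r\}$. By condition 3, the second marginal of $\sigma+\tau_X$ is then exactly $\mu|_C$. In particular, $C$ has nonempty interior.

*Step 3 (a cyclically monotone compatible pair).* Let $\nu'$ be finitely supported in $\operatorname{supp}\nu$, with the same mass as $\nu$. Choose $\mathbb P_k\ll\mathbb P$, equal to $\mathbb P$ off $E$, under which $\mathrm{Law}(Y;E)$ tends to $\nu'$. Choose finitely supported $\mu_k\to\mu$ on $B$.

Step 1 gives $B$-valued $X_k\in\mathcal K$ with $\mathbb P_k$-law $\mu_k$. The measure $\mathrm{Law}_{\mathbb P_k}((Y,X_k);E)$ satisfies conditions 1–3 for $X_k$ and $\mu_k$, by the inequalities for pairs. A subsequence converges to a compatible pair $(X,\sigma)$ in which $\sigma$ has first marginal $\nu'$.

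The support of $\sigma+\tau_X$ is monotone, has finitely many first coordinates, and projects onto the convex set $C$. Almost every $x\in C$ has exactly one partner $y$ in it. By the Saks–Yu theorem, applied to a selection $x\mapsto y$, this support is cyclically monotone.

Now let $\nu'\to\nu$ and pass to another limit. We obtain a compatible pair $(X,\sigma)$ such that $\sigma$ has first marginal $\nu$ and $\operatorname{supp}(\sigma+\tau_X)$ is cyclically monotone.

*Step 4 (identification).* There is a convex lsc function $u$, infinite off $C$, such that $(\nabla u(x'),x')\in\operatorname{supp}(\sigma+\tau_X)$ for almost every $x'\in C$. For $(y,x)\in\Sigma$, condition 1 gives

$$\langle\nabla u(x')-y,\ x'-x\rangle\ge0\qquad\text{for almost every }x'\in C.$$

Thus $u-\langle y,\cdot\rangle$ is nondecreasing along almost every segment from $x$ into $C$. By convexity and lower semicontinuity, $y\in\partial u(x)$. So all of $\Sigma$ is cyclically monotone.

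The measures $\sigma$ and $\sigma_X$ lie on $\Sigma$ and have the same first marginal. Regularity gives $\sigma=\sigma_X$. By condition 3, $X=Z_\mu$.

*Step 5 (conclusion).* We have shown that $Z_\mu$ a.s. satisfies (4) for cycles whose largest value of $R$ is an atom. In the remaining cycles, the largest value is a.s. attained once, and (4) is an inequality for a pair. By Lemma D.1, $Z_\mu\in\mathcal K(R,Y)$.

The laws $\mu$ considered here are dense in $\mathcal P_2$, and $\mathcal K(R,Y)$ is closed. Hence $\mathcal K\subset\mathcal K(R,Y)$. Both sets contain exactly one representative of every law, so they are equal. ∎
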